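\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Mafia game with unequal votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Mafia game a hidden group kills one player each night, and all players vote on a lynching each day. With equal votes, the game of $n$ players is balanced when the mafia has of order $\sqrt n$ members. We let the votes carry arbitrary, publicly known weights. There are no special roles, the mafia is drawn uniformly at random, and the citizens coordinate using public information.

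For all weights and all mafia sizes $m$ we determine the mafia winning-chance under optimal play, up to absolute constant factors. It is of order $\min(1,m\Phi/n)$, where $\Phi$ is the value of an explicit minimization problem built from the weights.

The square-root law survives whenever the ratio of the extreme weights is polynomial in $n$, and no larger bound on this ratio guarantees it. However, the citizens may have to give up lynching at random. Players who have no influence on the first vote can lower the balanced mafia size to order $n^{1/3}$, or to a constant.
\end{abstract}

\section{Introduction}
\label{s:intro}

Mafia, or Werewolf, is a game between citizens and a secret group whose members know one another. By day everybody votes on whom to lynch, and by night the mafia kills a citizen. Migda{\l} \cite{Migdal} solved the version in which every lynching is uniformly random. He found a closed form for the chance $w(n,m)$ that $m$ mafia members win among $n$ players. In his closing remarks he observes that real players differ in their influence on others, and leaves this outside the model.

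In this paper we give influence its simplest meaning: the vote of player $i$ has a weight $v_i$. We ask two questions.
\begin{itemize}
\item How large a mafia can a society with given weights withstand?
\item Whom should the citizens lynch, if they know who is powerful but have no evidence about who is guilty?
\end{itemize}

Unequal votes change the nature of the problem. The mafia can promote its members by killing those above and around them, so the choice of the night victim matters. The same choice also tells the citizens something about who is being promoted. Thus we have a game of incomplete information, in place of a Markov chain on the pairs $(n,m)$.

Our main result, Theorem~\ref{t:main}, gives the value of this game up to absolute constant factors, for all weights and all $m$. The balanced mafia size is of order $n/\Phi$, where $\Phi$ is the minimum in \eqref{eq:Phi} below. Some cases follow; in each of them the mafia is drawn uniformly and both sides play optimally.
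\begin{center}
\begin{tabular}{|l|c|}\hline
Weights & Order of the balanced size\\ \hline\hline
$v_1/v_n\le n^{\gamma}$, with $\gamma$ fixed & $\sqrt n$\\ \hline
$v_i=e^{-i/L}$, with $L\ge2$ & $\sqrt{\min(n,\,L\ln L)}$\\ \hline
$n/2$ equal players above $n/2$ ranked ones & $n^{1/3}$\\ \hline
each player outweighs all lighter ones together & $1$\\ \hline
\end{tabular}
\end{center}
The third row is described precisely in Corollary~\ref{c:two}. For the last row we find the value exactly.

The closest earlier works treat equal votes. Braverman, Etesami and Mossel \cite{BEM} showed that random lynching is then optimal and that the balanced size is of order $\sqrt n$. They also showed that a detective changes this order. Yao \cite{Yao} gave further bounds, and Migda{\l} \cite{Migdal} gave exact formulas and the dependence on parity. Wang \cite{Wang} revisited the play at tied votes, and Knight \cite{Knight} reproduced random lynching by a deterministic voting protocol. Stock and da Silva \cite{Stock} studied a model in which lynching is not uniform, being driven by accumulated suspicion. To our knowledge, unequal voting weights have not been analyzed in this game. Repeated elimination by weighted vote was studied by Acemoglu, Egorov and Sonin \cite{AES}, but with complete information and no hidden group.

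Section~\ref{s:model} fixes the rules, and Section~\ref{s:line} solves the most unequal case. Section~\ref{s:general} states the general result, and Section~\ref{s:qual} draws its consequences. The result is proved in Sections~\ref{s:citizens} and~\ref{s:mafia}, which give a strategy for each side. Section~\ref{s:remarks} lists what remains open. Two lemmas are derived in Appendices~\ref{a:district} and~\ref{a:yield}.

\section{Model}
\label{s:model}

We use the following rules.
\begin{itemize}
\item The players $1,\dots,n$ have public weights $v_1\ge\dots\ge v_n>0$. Among players of equal weight, the one with the smaller number counts as heavier.
\item The mafia is a uniformly random set of $m\ge1$ players. Its members know this set. The other players are citizens.
\item Days and nights alternate, starting with a day.
\item By day the citizens choose a living player to lynch, and his faction is revealed. They act as one decision maker, who sees the public history and may randomize.
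\item By night the mafia kills a citizen of its choice.
\item The mafia wins as soon as it holds more than half of the living weight. The citizens win when no mafia member is alive.
\end{itemize}

These rules summarize a weighted vote, by the argument used for equal votes in \cite{BEM,Migdal}. A mafia holding the majority decides every later lynching. Citizens holding the majority can enforce the outcome of any agreed lottery. They cannot extract more information from the debate, since mafia members can speak and vote as citizens would. At an exact tie we let the citizens' choice stand. This convention does not affect Theorem~\ref{t:main}, because our upper bound also holds when a tie counts as a mafia win.

The game is finite and zero-sum. Let $W(v,m)$ be its value, that is, the mafia winning-chance under optimal play. The \emph{balanced size} $m^*(v)$ is the least $m$ with $W(v,m)\ge1/2$. For equal weights, uniform lynchings and uniform kills are optimal, and $W(v,m)=w(n,m)$.

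We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. We write $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$.

\section{Game with a line of succession}
\label{s:line}

Suppose first that each player outweighs all lighter players together. Call the heaviest living player the ruler. The mafia wins exactly when one of its members becomes the ruler.

\begin{proposition}
\label{p:line}
If $v_i>\sum_{j>i}v_j$ for all $i$, then
\begin{align}
W(v,m)=1-\binom{\lfloor n/2\rfloor}{m}\Big/\binom nm .
\end{align}
\end{proposition}

\begin{proof}
Let the citizens lynch the heaviest living even-numbered player, as long as there is one. Player $2j$ is dead by the end of day $j$. Only $j-1$ nights have passed by then, so one of the $j$ odd-numbered players above him outlives him. Hence the citizens win whenever all mafia members are even-numbered.

Let the mafia kill the ruler every night, and fix a deterministic strategy of the citizens. We use the familiar trick of dealing from the bottom of the deck. Assign factions from a shuffled deck at the moment when they are first needed. Deal from the bottom for the ruler of each morning, and from the top otherwise. This produces a uniformly random mafia.

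Let the play go on even if the mafia is extinct. The ruler of one morning is dead by the next, so each of the $\lceil n/2\rceil$ mornings takes a new card from the bottom. The mafia can lose only if all these cards show citizens.
\end{proof}

A single mafia member thus wins with probability at least $1/2$, whereas $w(n,1)\asymp n^{-1/2}$. The citizens' strategy is also different: they lynch a list of players fixed in advance. In general they have to combine such a list with random lynching.

\section{General solution}
\label{s:general}

We cut the players into consecutive \emph{blocks} $B_1,B_2,\dots$, of sizes $b_1,b_2,\dots$. The first block starts at player $1$. If $B_k$ starts at player $i$, then
\begin{align}
b_k=\max\{b\le n-i+1:\ v_i\le b^2\,v_{i+b-1}\}, \label{eq:block}
\end{align}
and the next block starts at player $i+b_k$.

The blocks have two properties.
\begin{itemize}
\item[(B1)] The weights in $B_k$ differ by a factor of at most $b_k^2$.
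\item[(B2)] The total weight of $B_{k+2},B_{k+3},\dots$ is less than $2/3$ of the weight of any player in $B_1\cup\dots\cup B_k$.
\end{itemize}
The first is immediate. For the second, let $B_{k+1}$ start at $i$. Then $v_{i+t-1}<v_i/t^2$ for all $t>b_{k+1}$, and $\sum_{t\ge2}t^{-2}<2/3$.

A \emph{plan} is a choice of integers $0\le s_k\le c_k\le b_k$ such that
\begin{align}
\sum_{j\le k}(b_j-c_j)\le\sum_{j\le k}(c_j-s_j)\qquad\hbox{for every }k. \label{eq:plan}
\end{align}
Define
\begin{align}
\Phi(v)=\min_{\rm plans}\ \sum_k\frac{c_k}{\sqrt{1+s_k}}. \label{eq:Phi}
\end{align}
We call this sum the \emph{cost} of the plan. The minimum can be computed in polynomial time, by dynamic programming over $k$ and the slack in \eqref{eq:plan}.

A plan has the following meaning. In block $k$ the citizens keep $c_k$ players and condemn the others. They ignore the first $c_k-s_k$ kills among the kept players, and spend the days so saved on lynching condemned players further down. Once $s_k$ kept players remain, they answer each kill in the block by a lynching in the block. A kept mafia member should then come to power with probability about $1/\sqrt{1+s_k}$, as in the game with equal votes. Condition \eqref{eq:plan} says that the condemned can be lynched before power reaches them.

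\begin{theorem}
\label{t:main}
There is an absolute constant $C$ such that, for all weights $v$ and all $1\le m\le n$, the number $x=m\Phi(v)/n$ satisfies
\begin{align}
\max\left\{\min\left(\frac1{12},\frac{x}{4800}\right),\ 1-\frac{50}{\sqrt x}\right\}\le W(v,m)\le Cx. \label{eq:main}
\end{align}
In particular,
\begin{align}
W(v,m)\asymp\min\left(1,\frac{m\Phi(v)}n\right),\qquad m^*(v)\asymp\frac n{\Phi(v)}. \label{eq:order}
\end{align}
\end{theorem}

We record some elementary facts. Every plan satisfies
\begin{align}
\frac{c_k}{\sqrt{1+s_k}}\ge\sqrt{\frac{c_k}2},\qquad \sum_kc_k\ge\frac n2, \label{eq:basic}
\end{align}
where the second inequality is a consequence of \eqref{eq:plan}. Also, $s_k=c_k=b_k$ is a plan. Therefore
\begin{align}
\frac{\sqrt n}2\le\Phi(v)\le\sum_k\sqrt{b_k}\le n. \label{eq:range}
\end{align}
Since $n/\Phi\ge1$ and $W(v,n)=1$, the estimate of $m^*$ in \eqref{eq:order} follows from \eqref{eq:main}.

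\section{Qualitative properties of $m^*(v)$}
\label{s:qual}

By \eqref{eq:range}, $m^*(v)\lesssim\sqrt n$ for all weights. We now find how much can be lost for a given ratio of the extreme weights.

\begin{corollary}
\label{c:spread}
Let $L\ge2$. If $v_1/v_n\le e^{n/L}$, then
\begin{align}
m^*(v)\gtrsim\sqrt{\min(n,\,L\ln L)}.
\end{align}
For the geometric weights $v_i=e^{-i/L}$ the two sides are of the same order.
\end{corollary}

\begin{proof}
Put $\beta=L\ln L$. The first weight of $B_k$ exceeds that of $B_{k+1}$ by a factor of more than $(b_k+1)^2$. Hence $\sum\ln(b_k+1)\le n/(2L)$, where the sum omits the last block.

We estimate $\sum_k\sqrt{b_k}$. The last block contributes at most $\sqrt n$. The blocks with $b_k\ge\beta$ contribute at most $n/\sqrt\beta$. For $b_k<\beta$ we have
\[
\sqrt{b_k}\lesssim\frac{\sqrt\beta}{\ln(\beta+1)}\,\ln(b_k+1).
\]
As $\beta+1\ge L$, these blocks contribute $\lesssim\sqrt\beta\,n/(L\ln L)=n/\sqrt\beta$. Thus $\Phi\lesssim\sqrt n+n/\sqrt\beta$.

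For geometric weights, \eqref{eq:block} gives $b_k-1\le2L\ln b_k$, so $b_k\lesssim\min(n,\beta)$. By \eqref{eq:basic}, every plan costs at least $n/(2\sqrt{1+\max_kb_k})$.
\end{proof}

Take $L=n/(\gamma\ln n)$ with $\gamma>0$ fixed. We see that $v_1/v_n\le n^\gamma$ implies that $m^*$ is of order $\sqrt n$, with constants depending only on $\gamma$. Conversely, suppose that $\ln\rho_n/\ln n\to\infty$. The geometric weights with $L=\max(2,n/\ln\rho_n)$ have $v_1/v_n\le\rho_n$ and $m^*=o(\sqrt n)$. So a bound on the ratio guarantees the square-root law exactly when it is polynomial.

Even in the polynomial range, uniform lynching may fail badly. Let $v_i=i^{-\alpha}$ with $\alpha>2$, and let $m=\lceil8n^{1/\alpha}\rceil$. Then $W(v,m)\to0$. Suppose, however, that the citizens lynch uniformly and the mafia always kills the heaviest citizen. With probability at least $1-e^{-2}-o(1)$, some mafia member has a number at most $n^{1-1/\alpha}/4$, and hence weight at least $4^\alpha n^{1-\alpha}$. He survives $\lceil n/4\rceil$ days with probability $2^{-1/2}+o(1)$. After as many nights the living citizens weigh at most $(n/2)(4/n)^\alpha$ in total, which is less than he does. Thus the mafia wins with probability above $0.6$ for large $n$.

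In Corollary~\ref{c:spread} it was enough to keep every player. The next example shows the effect of condition \eqref{eq:plan}.

\begin{corollary}
\label{c:two}
Let $n=N+H$ with $N,H\ge1$. Give the first $N$ players weight $1$, and the others weights $n^{-3},n^{-6},\dots,n^{-3H}$. Then
\begin{align}
m^*(v)\asymp
\begin{cases}
\sqrt{N-H}&\hbox{if }N-H\ge n^{2/3},\\
n^{1/3}&\hbox{if }|N-H|\le n^{2/3},\\
n/(H-N)&\hbox{if }H-N\ge n^{2/3}.
\end{cases}
\end{align}
\end{corollary}

\begin{proof}
There is one block of size $N$, followed by $H$ singletons. Every plan has $c_1\ge N/2$. By the last inequality of \eqref{eq:plan}, it keeps at least $(s_1+H-N)/2$ singletons. Conversely, we may take $c_1=N$, choose $s_1=s$ freely, and condemn the first $\min(H,N-s)$ singletons. Hence
\begin{align}
\Phi\asymp\min_{0\le s\le N}\left[\frac N{\sqrt{1+s}}+\max(0,\,s+H-N)\right].
\end{align}

In the first case $N\ge n/2$, and $s=N-H$ gives $\Phi\lesssim n/\sqrt{N-H}$. For the reverse inequality, use the first term if $s\le2(N-H)$ and the second term otherwise.

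In the other two cases, $s=\lfloor N^{2/3}\rfloor$ gives $\Phi\lesssim n^{2/3}+|H-N|$. In the third case the second term is always at least $H-N$. In the second case $N\asymp n$. There the first term is $\gtrsim n^{2/3}$ if $s\le2n^{2/3}$, and the second term is at least $n^{2/3}$ otherwise.
\end{proof}

The $H$ light players together weigh less than one heavy player. For odd $N$ they cannot change the outcome of any yes-or-no vote on the first day. Nevertheless, the balanced size is of order $\sqrt n$ when they form $49\%$ of the players, and bounded when they form $51\%$.

\section{Strategy of the citizens}
\label{s:citizens}

We now prove the upper bound in \eqref{eq:main}. The weights inside a block may differ widely, so the informal description of a plan needs some repair. We first defend one group of players, then adjust the plan, and finally combine the groups.

\subsection{Districts}

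A \emph{district} is a set of players with an integer \emph{threshold} $s\ge1$. We require that it has at least $s$ members and that their weights differ by a factor of at most $2s^{1/4}$. The \emph{share} of a living member is his weight divided by the living weight of the district. A dead member has share $0$.

Consider a district on its own, facing an opponent who sees everything that has happened. At each move the opponent either kills a member or \emph{requests} a lynching. After a request the citizens must lynch a member. A kill that leaves at least $s$ members alive is \emph{free} and is never answered. Any other kill may be \emph{answered} at once by one lynching in the district. The opponent stops whenever he likes, possibly between a kill and its answer.

\begin{lemma}
\label{l:district}
There is a randomized lynching rule such that, against any opponent, the expected share of any fixed member at the stop is $\lesssim1/\sqrt s$.
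\end{lemma}

The rule removes whole classes of similar weight in a random order. It turns to uniform lynching only when a bounded number of classes are left. The proof is in Appendix~\ref{a:district}.

\subsection{Adjusting the plan}

Write $d_k=b_k-c_k$ and $t_k=c_k-s_k$, with $t_0=0$. We claim that some plan of cost $\lesssim\Phi$ satisfies, for every $k$,
\begin{align}
s_k\ge\min(c_k,32\sqrt{c_k}),\qquad\sum_{j\le k}d_j\le\sum_{j\le k-2}t_j. \label{eq:good}
\end{align}

To \emph{pardon} $y\le d_k$ players of block $k$ means to add $y$ to both $c_k$ and $s_k$. This leaves $t_k$ unchanged and raises the cost by at most $\sqrt y$. It also preserves the first condition of \eqref{eq:good}. This is clear if $s_k=c_k$. Otherwise $c_k>1024$, and in that range $32\sqrt c$ has slope below $1$.

Start from an optimal plan. Raise each $s_k$ to $\min(c_k,\lceil32\sqrt{c_k}\rceil)$ if it is smaller. By \eqref{eq:basic}, the total increase is $\Delta\le33\sum_k\sqrt{c_k}\lesssim\Phi$. Now pardon $\Delta$ players, taken from the earliest possible blocks, or all condemned players if there are fewer. Each left side of \eqref{eq:plan} falls by $\Delta$ or becomes zero, so \eqref{eq:plan} holds again. The cost has grown by at most $\Delta$.

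Next, pardon $\min(d_k,t_{k-1}+t_k)$ players in each block $k$. The cost grows by at most $2\sum_k\sqrt{c_k}\lesssim\Phi$. The second condition of \eqref{eq:good} now follows by induction on $k$. If the new $d_k$ is zero, it follows from the condition for $k-1$. Otherwise $d_k$ has fallen by $t_{k-1}+t_k$, and it follows from \eqref{eq:plan}. This proves the claim.

\subsection{Dividing the blocks}

Fix such a plan. Consider a block with parameters $b,c,s$, where $c\ge1$. It contains $q=\lfloor b/c\rfloor$ disjoint runs of $c$ consecutive players, and $b<(q+1)c\le(2c)^q$. By (B1), the weights in one of these runs differ by a factor of at most $b^{2/q}\le4c^2$. The players of that run are \emph{kept}. All players who are not kept in any block are \emph{condemned}.

If $c\le1024$, then $s=c$. We make each kept player a district with threshold $1$.

If $c>1024$, put $\sigma=\lfloor s/16\rfloor$, so that $\sigma\ge s/32\ge\sqrt c$. Split the kept players by weight into $16$ parts, each with weight ratio at most $(4c^2)^{1/16}\le2c^{1/8}$. A part with at most $\sqrt c$ members is split into singleton districts. A part with $a>\sqrt c$ members becomes one district, with threshold $\min(a,\sigma)$. This threshold is at least $\sqrt c$, so the weight ratio is admissible.

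In both cases the thresholds of the districts add up to at most $s$. So the districts of block $k$ allow at least $t_k$ free kills in total. Let $s(i)$ be the threshold of the district containing player $i$. The sum of $s(i)^{-1/2}$ over the kept players of the block is at most $32\sqrt c$ in the first case, and at most $16\sqrt c+c/\sqrt\sigma$ in the second. Both are $\lesssim c/\sqrt{1+s}$. Therefore
\begin{align}
\sum_{i\ {\rm kept}}s(i)^{-1/2}\lesssim\Phi. \label{eq:sum}
\end{align}

\subsection{The upper bound}

Each district follows the rule of Lemma~\ref{l:district}, with its own independent randomness. On each day the citizens take the first of these steps that applies.
\begin{enumerate}
\item If the last night's victim belonged to a district whose rule answers this kill, carry out the answer.
\item If a condemned player is alive, lynch the heaviest such player.
\item Request a lynching in any district with a living member.
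\end{enumerate}

We claim that whenever a condemned player of $B_k$ is alive, so is some kept player of $B_1\cup\dots\cup B_{k-2}$. Suppose otherwise. Step 3 has not yet been used. So every district in those blocks has gone through all its free kills, which number at least $\sum_{j\le k-2}t_j$ in total. Each free kill left a member of its district alive, and that member has since died. Hence the day after each free kill has already taken place, and it was spent on step 2. By \eqref{eq:good}, these lynchings have removed all condemned players of $B_1\cup\dots\cup B_k$. This is a contradiction.

Apply the claim to the heaviest living condemned player. By (B2), the living condemned players together weigh less than $2/3$ of some living kept player. So they always hold less than $2/5$ of the living weight. If the mafia ever holds at least one half, its kept members hold at least $1/10$. Their shares in their own districts then also add up to at least $1/10$.

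Fix the mafia set $M$ and a mafia strategy. For any one district, the rest of the game acts as an opponent who stops when the game ends. Markov's inequality and Lemma~\ref{l:district} give
\[
\Pb(\hbox{mafia wins}\mid M)\lesssim\sum_{i\in M,\ i\ {\rm kept}}s(i)^{-1/2}.
\]
Each player lies in $M$ with probability $m/n$. Averaging over $M$ and using \eqref{eq:sum}, we get $W(v,m)\lesssim m\Phi/n$.

\section{Strategy of the mafia}
\label{s:mafia}

We now prove the lower bounds in \eqref{eq:main}. We may assume that $m<n$. The mafia will announce some factions truthfully. The citizens' strategy need not use these announcements, which only serve the analysis.

\subsection{Phases and their yields}

The mafia plays in \emph{phases}, each of which \emph{covers} some consecutive blocks. The first phase starts with the game, and each later one starts as soon as the previous one ends.

At the start of a phase, let $a_l$ be the number of living players in $B_l$, with $a_l=0$ beyond the last block. Let $j$ be the first uncovered block with $a_j>0$. If there is none, the play is over. Let $J\ge j$ be the least index with
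\begin{align}
a_{J+1}\le\tfrac14(a_j+\dots+a_J). \label{eq:phase}
\end{align}
The phase covers all blocks up to $B_{J+1}$ that were not covered before. Let $E$ consist of the living players of $B_j\cup\dots\cup B_J$, and $F$ of those of $B_{J+1}$. The mafia proceeds as follows.
\begin{itemize}
\item It announces the factions of the players in $F$, one at a time.
\item At night it kills the heaviest living citizen of $F$. If there is none, it kills a uniformly random living citizen of $E$. If there is none of those either, it announces \emph{success}.
\item As soon as $E$ has exactly one living member, called the \emph{finalist}, his faction is announced. If he is a mafia member, this is a success. Otherwise the phase ends when he dies.
\end{itemize}

At most $|F|\le|E|/4$ days pass before the citizens of $F$ are dead. So they are dead before a finalist appears. At a success, therefore, all citizens in the covered blocks are dead and a mafia member of $E$ is alive. By (B2), the mafia has won.

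Fix a deterministic strategy of the citizens, and extend it arbitrarily to all histories. We ignore the ordinary end of the game, and let the play run until a success occurs or the phases are exhausted. It suffices to bound the probability $p$ of success from below.

The \emph{yield} of a phase that reaches a finalist is
\begin{align}
S=\prod_{\hbox{\scriptsize kills in }E}\frac{\nu}{\nu-1}. \label{eq:yield}
\end{align}
Here $\nu$ is the number of living members of $E$ just before the kill, and only kills with $\nu\ge2$ are counted. The next lemma is the link with \eqref{eq:Phi}. It is proved in Appendix~\ref{a:yield}, by reading off a plan from the citizens' actual lynchings.

\begin{lemma}
\label{l:yield}
In every play without success, the yields add up to at least $D=\Phi/50$.
\end{lemma}

\subsection{Likelihoods}

It remains to turn yield into probability. The citizens know $m$ and see the factions of those they lynch, so the mafia members cannot be treated independently. We control this dependence by comparison with a game that has one more mafia member.

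A \emph{record} $\omega$ is the sequence of deaths, revealed factions and announcements up to some moment. Unless stated otherwise, records contain no success. A living player is \emph{hidden} if his faction has not been announced. At a record $\omega$ we use the following notation:
\begin{itemize}
\item $u$ is the number of hidden players in the current $E$, and $r$ is the number of other hidden players;
\item $h$ is the number of hidden mafia members, that is, $m$ minus the number revealed so far;
\item $\Lambda$ is the total yield of the phases whose finalist has been announced to be a citizen.
\end{itemize}
Note that $h$ falls by at most one at a time.

For each way to choose $j$ mafia members among the hidden players, take the probability of $\omega$ given that assignment of factions. Let $z_j(\omega)$ be the sum of these probabilities. Write $\Pb_m$ for the law of the play with $m$ mafia members. With the same two strategies in both games,
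\begin{align}
\Pb_m(\omega)=z_h\Big/\binom nm,\qquad\Pb_{m+1}(\omega)=z_{h+1}\Big/\binom n{m+1}. \label{eq:z}
\end{align}

Only the kills in the current $E$ have probabilities that depend on the hidden factions. Let $\kappa_1,\kappa_2,\dots$ be the numbers of citizens from whom these victims were drawn, counted as if all hidden players were citizens. If $\mu$ of the $u$ hidden members are in the mafia, each $\kappa_t$ is replaced by $\kappa_t-\mu$. Hence
\begin{align}
\frac{z_j}{z_0}=\sum_{\mu=0}^{u}\binom u\mu\binom r{j-\mu}y_\mu,\qquad y_\mu=\prod_t\frac{\kappa_t}{\kappa_t-\mu}. \label{eq:lik}
\end{align}
Put $y=y_1$ when $u\ge1$, and $y=1$ when $u=0$. Let
\[
Y=z_1/z_0=r+uy.
\]
We have $y\ge1$, and $y_2\ge y^2$ when $u\ge2$.

Each $\kappa_t$ is at most the corresponding $\nu$ in \eqref{eq:yield}. So $y$ is at least the part of that product accumulated so far. In particular, $y\ge S$ when a finalist appears. The factors still to come in the current phase multiply to at most $u$. Similarly, the yields of all later phases add up to at most $r$. So the yield still to come is at most $Y$.

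Continue $\omega$ with all hidden players being citizens. No success can occur, so by Lemma~\ref{l:yield} the yield still to come is at least $D-\Lambda$. Thus
\begin{align}
\Lambda+Y\ge D. \label{eq:rest}
\end{align}

Now put $V=z_{h+1}/z_h$. For $A\ge1$, call a play \emph{$A$-regular} if $V<An/m$ at all its records. By \eqref{eq:z}, a record with $V\ge An/m$ satisfies
\[
\Pb_m(\omega)=\frac{n-m}{(m+1)V}\,\Pb_{m+1}(\omega)\le\frac1A\,\Pb_{m+1}(\omega).
\]
Summing over the first such records, as in Ville's maximal inequality, gives
\begin{align}
\Pb_m(\hbox{not $A$-regular})\le1/A. \label{eq:ville}
\end{align}

Let $\omega$ be a record with $h\ge1$ at which a finalist has just appeared. Let $\omega^0$ and $\omega^1$ be its continuations by the announcements ``citizen'' and ``mafia member''. If $\Pb_m(\omega^0)>0$, then \eqref{eq:lik} gives
\[
\frac{\Pb_m(\omega^1)}{\Pb_m(\omega^0)}=\frac{yh}{r-h+1},\qquad V(\omega^0)=\frac{r-h}{h+1}.
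\]
The first ratio is therefore at least $S/(2V(\omega^0)+1)$. If $V(\omega^0)<An/m$, it is at least $Sm/(3An)$. The events $\omega^1$ are disjoint successes. Summing over $\omega$, we obtain
\begin{align}
p\ge\frac m{3An}\,\E_m\left[\Lambda^*\,\one_{\{A\hbox{\scriptsize-regular}\}}\right]. \label{eq:hazard}
\end{align}
Here $\Lambda^*$ is the total yield of the phases whose finalist is announced to be a citizen while $h\ge1$.

\subsection{The lower bounds}

Put $\xi=mD/n=x/50$. Suppose first that $\xi\ge4$, and take $A=\sqrt\xi$. A play without success reaches a first record with $h=0$. At that record $V=Y$. If the play is $A$-regular, then \eqref{eq:rest} gives
\[
\Lambda^*\ge D-An/m\ge D/2.
\]
By \eqref{eq:hazard} and $p\le1$, the $A$-regular plays without success have probability at most $6A/\xi$. Together with \eqref{eq:ville}, this gives
\begin{align}
1-p\le\frac1A+\frac{6A}\xi=\frac7{\sqrt\xi}\le\frac{50}{\sqrt x}. \label{eq:large}
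\end{align}
For $\xi<4$ the resulting bound is trivial.

Now let $\xi$ be arbitrary, and take $A=2$. The play is $2$-regular with probability at least $1/2$. Hence one of the following events has probability at least $1/6$.
\begin{itemize}
\item[(a)] A success occurs before any record with $h=1$.
\item[(b)] The play is $2$-regular, and its first record with $h=1$ has $\Lambda\ge D/2$.
\item[(c)] The first record with $h=1$ has $\Lambda<D/2$ and $V<2n/m$.
\end{itemize}
In case (a) we have $p\ge1/6$. In case (b), inequality \eqref{eq:hazard} gives $p\ge\xi/72$.

In case (c), fix such a record $\omega$. Consider the continuations $\omega'$ of $\omega$, possibly $\omega$ itself, that reveal no further mafia member and end with the appearance of a finalist. Given $\omega$, the probability of reaching $\omega'$ and succeeding there is
\[
\frac{z_0(\omega')\,y(\omega')}{z_1(\omega)}\ge\frac1{Y(\omega)}\cdot\frac{z_0(\omega')}{z_0(\omega)}\cdot S(\omega').
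\]
The middle factor is the probability of reaching $\omega'$ from $\omega$ when all hidden players are citizens. Summing over $\omega'$ and using Lemma~\ref{l:yield}, we get
\begin{align}
\Pb_m(\hbox{success}\mid\omega)\ge\frac{D-\Lambda}Y\ge\frac D{2Y}. \label{eq:last}
\end{align}

It remains to bound $Y$. It is a sum of $u$ terms equal to $y$ and $r$ terms equal to $1$. By \eqref{eq:lik} and $y_2\ge y^2$, the ratio $z_2/z_0$ is at least the sum of the pairwise products of these terms. There are three possibilities.
\begin{itemize}
\item No term exceeds $Y/2$. Then $z_2/z_0\ge Y^2/4$, so $Y\le4V<8n/m$.
\item We have $u=0$ and $r=1$. Then $Y=1<8n/m$.
\item We have $u=1$ and $y>Y/2$. Then a finalist has just appeared, and he is a mafia member with probability $y/Y>1/2$.
\end{itemize}
With \eqref{eq:last}, the conditional probability of success is at least $\min(1/2,\xi/16)$.

In all three cases (a)--(c) we have shown that $p\ge\min(1/12,\xi/96)$. This and \eqref{eq:large} are the lower bounds in \eqref{eq:main}, so Theorem~\ref{t:main} is proved.

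\section{Further remarks}
\label{s:remarks}

We have not optimized the constants. The theorem describes how the game scales, and says little about a table of ten players. In particular, it does not detect the parity effect of \cite{Migdal}, which changes only a constant factor. We know the exact value only for the two extreme systems, equal votes and a line of succession. Finding it in between is open, even for one mafia member.

The weights in our model are public, and they do not affect who joins the mafia. It would be interesting to know what the citizens gain if the weights are secret. One could also let the weight of a dead player pass to an heir.

\appendix

\section{Defence of a district}
\label{a:district}

We prove Lemma~\ref{l:district}. For $s=1$ any rule works, so let $s\ge2$ and put $R=2s^{1/4}$. Fix a member $i$; the rule will not depend on this choice. If the opponent stops early, we continue the process with requests until its second stage is complete.

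Split the district into \emph{classes} by dyadic ranges of weight, measured from its largest weight. Within a class the weights differ by a factor of at most $2$. Let $T$ be the current number of living members, and let $K$ be the number of classes with a living member. Then $2^K\le2R$, and the share of $i$ is at most $R/T$.

\emph{First stage.} While $T>s$, requested lynchings are arbitrary. In the first two stages every kill that is not free is answered. The first stage ends when a lynching is due and $T\le s$. At that moment $T$ equals $s$ or $s-1$, so $T\ge s/2$.

\emph{Second stage.} This stage consists of rounds, each starting when a lynching is due. We choose a set of living members, called a \emph{piece}, and use all lynchings on it until it is extinct. The next round starts when the next lynching is due. There is at most one kill between consecutive lynchings. So a round with a piece of size $a$ leaves $T'\ge T-2a$ members alive.

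While $K\ge32$, the piece is chosen as follows. Put $q=\lfloor2T/K\rfloor$, so that $q\ge T/K$. Cut each class into as few pieces of size at most $q$ as possible, and choose one piece uniformly. The number $P$ of pieces satisfies $K\le P\le K+T/q\le2K$. Fewer than $K/2$ classes have more than $q$ members, so more than $K/2$ pieces are whole classes.

Thus $K$ falls with probability at least $1/4$, while $T'\ge(1-4/K)T\ge7T/8$. Writing $K'$ for the new number of classes, we get
\begin{align}
\E\,\frac{2^{K'}}{T'}\le\frac78\cdot\frac87\cdot\frac{2^K}T=\frac{2^K}T. \label{eq:sm1}
\end{align}

Suppose that $i$ is alive at the start of the round. He can survive it only if his own piece is not chosen. The relative sizes $\theta$ of the pieces add up to $1$, and each is at most $2/K\le1/16$. In this range $(1-2\theta)^{-1/2}\le1+\theta+2\theta^2$. Hence
\[
\frac1P\sum_{\hbox{\scriptsize pieces without }i}(1-2\theta)^{-1/2}\le\frac{(P-1)+1+4/K}P\le1+\frac4{K^2}.
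\]
With probability at least $(K/2-1)/(2K)\ge1/5$, the chosen piece is a whole class not containing $i$.

Put $f(K)=1-20/\max(K,31)$. This function is nondecreasing, with values between $1/3$ and $1$. Also $f(K)-f(K-1)\ge20/K^2$ for $K\ge32$. Therefore
\begin{align}
\E\,\frac{f(K')\,\one_{\{i\ {\rm alive}\}}}{\sqrt{T'}}
\le\frac{f(K)(1+4/K^2)-\frac15\bigl(f(K)-f(K-1)\bigr)}{\sqrt T}
\le\frac{f(K)}{\sqrt T}. \label{eq:sm2}
\end{align}

Once $K\le31$, we take the smallest class as the piece, for as long as it has fewer than $T/128$ members. There are at most $30$ such rounds. Together they multiply $T$ by at least $(63/64)^{30}>1/2$. This ends the second stage.

Let $T_1\ge1$ be the number of living members at this point. Every remaining class has at least $T_1/128$ members. The supermartingale inequalities \eqref{eq:sm1} and \eqref{eq:sm2} give
\begin{align}
\E\,\frac1{T_1}\le\frac{8R}s,\qquad\E\,\frac{\one_{\{i\ {\rm alive}\}}}{\sqrt{T_1}}\le\frac6{\sqrt s}. \label{eq:T1}
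\end{align}

\emph{Third stage.} On a request, lynch a uniformly random member of some nonempty class. The lynching due at the start of this stage counts as a request. Answer a kill by lynching a uniformly random member of the victim's class. If that class is extinct, give no answer.

Let $Z=a^{-1/2}$ if $i$ is alive in a class of size $a$, and $Z=0$ if he is dead. If another member of his class is killed, keep $Z$ at its old value until the answer. Then $Z$ is a supermartingale, because
\[
\frac{\sqrt{a-1}}a\le\frac1{\sqrt a},\qquad\frac{\sqrt{a-2}}{a-1}\le\frac1{\sqrt a}.
\]
The first inequality covers a request, and the second covers a kill with its answer. The share of $i$ is at most $2$ divided by the current size of his class, and hence at most $4Z$.

A stop in the first two stages gives a share of at most $R/T_1$. For a stop in the third stage we apply optional stopping to $Z$. By \eqref{eq:T1}, the expected share is at most
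\[
\frac{8R^2}s+4\sqrt{128}\cdot\frac6{\sqrt s}\lesssim\frac1{\sqrt s}.
\]
This proves the lemma.

\section{The total yield}
\label{a:yield}

We prove Lemma~\ref{l:yield}. Fix a play without success, and consider one of its phases. Put $e=|E|$ and $g=|E|+|F|\le5e/4$. Let $\lambda$ be the number of lynchings in $E$ before the finalist appears.

The factors $\nu/(\nu-1)$, taken over all deaths in $E$ before the finalist appears, multiply to $e$. Hence
\[
S=e\prod_{\hbox{\scriptsize these $\lambda$ lynchings}}\left(1-\frac1\nu\right).
\]
At most $e/4$ of the lynchings occur while $F$ has living citizens. There are no kills in $E$ during that time, so their factors multiply to at least $3/4$. Any two of the later lynchings are separated by a kill in $E$. Their values of $\nu$ are therefore at least $2$ and differ by at least $2$. Their factors multiply to at least
\[
\prod_{l=1}^{\lambda}\left(1-\frac1{2l}\right)\ge\frac1{2\sqrt{1+\lambda}}.
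\]
The product on the left is Migda{\l}'s $w(2\lambda,1)$, and the inequality is the usual Wallis bound. Consequently
\begin{align}
S\ge\frac38\cdot\frac e{\sqrt{1+\lambda}}\ge\frac3{10}\cdot\frac g{\sqrt{1+\lambda}}. \label{eq:Slow}
\end{align}

For each block $B_l$ covered by this phase, define
\[
c_l=a_l,\qquad s_l=\lfloor c_l\lambda/g\rfloor\le c_l,
\]
where $a_l$ is counted at the start of the phase. For blocks that are never covered, put $c_l=s_l=0$.

By the minimality of $J$ in \eqref{eq:phase}, the partial sums $a_j+\dots+a_l$ grow by a factor of more than $5/4$ at each step up to $l=J$. So $c_l\le(4/5)^{J-l}e$ for $j\le l\le J$, and $c_{J+1}\le e/4$. It follows that $\sum_l\sqrt{c_l}\le10\sqrt g$, the sum being over the blocks of this phase. Moreover,
\[
1+s_l\ge\max\left(1,\frac{c_l\lambda}g\right)\ge\frac{c_l(1+\lambda)}{2g}.
\]
With \eqref{eq:Slow}, this gives
\begin{align}
\sum_l\frac{c_l}{\sqrt{1+s_l}}\le\sqrt{\frac{2g}{1+\lambda}}\sum_l\sqrt{c_l}\le\frac{10\sqrt2\,g}{\sqrt{1+\lambda}}\le48S. \label{eq:cost}
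\end{align}

We now check \eqref{eq:plan}. The number of night kills in the phase is at most $g-\lambda$, which is at most $\sum_l(c_l-s_l)$. Fix a block $B_k$, and consider the moment when the phase covering it starts. If no phase covers it, consider the end of the play.

The players counted by $\sum_{l\le k}(b_l-c_l)$ are dead by this moment. All of them were lynched, because the mafia kills only in blocks that are already covered. The number of days so far exceeds the number of nights by at most one. All those nights belong to phases that covered only blocks before $B_k$. Therefore
\[
\sum_{l\le k}(b_l-c_l)\le1+\sum_{l\le k}(c_l-s_l).
\]

If some $c_l$ is less than $b_l$, increase the first such $c_l$ by one. The result is a plan, and the change adds at most $1$ to the cost. There is at least one phase, and every yield is at least $1$. Summing \eqref{eq:cost} over the phases, we conclude that
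\[
\Phi\le1+48\sum S\le50\sum S.
\]

\end{document}
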